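# Making sparse predictions by optimal transport, and a short proof that iPiano converges under its usual step-size rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen, Ecoto and Chambaz build sparse predictions by minimizing a Sinkhorn cost over the unit cube, with an $\ell^1$ penalty or constraint. Their main theoretical result is that the inertial proximal algorithm iPiano, run with exact gradients and admissible step sizes, converges to a critical point. Moreover, the smallest squared step and the smallest squared proximal residual among the first $K$ are $O(K^{-1})$.

We give a short proof of this result, including the analysis of iPiano. Beyond elementary calculus and convexity, it uses the analytic implicit function theorem and Łojasiewicz's classical gradient inequality. It needs no Hilbert projective metric, no o-minimal structure and no abstract convergence theorem. Both rates come out as $o(K^{-2})$.

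**Keywords.** iPiano, Łojasiewicz inequality, optimal transport, polyhedra, real analytic functions, Sinkhorn divergence

## 1 Introduction

By a sparse prediction we mean a vector of probabilities with many zero entries. Such vectors are used in (Nguyen et al., 2024) to forecast which French cities will ask for a drought event to be declared a natural disaster. They are computed by applying iPiano (Ochs et al., 2014) to the sum of a Sinkhorn cost $f$ and a penalty $g_\tau$. Our subject is the convergence result stated in Section 4.2 of that study and proved in its Appendix A.

The original proof has three layers. Firstly, $f$ is shown to have a Lipschitz gradient, through Danskin's theorem, Birkhoff's contraction theorem and a chain of estimates on the Sinkhorn scalings. Secondly, an augmented objective is shown to be definable in the real exponential field. Its Kurdyka-Łojasiewicz (KL) property then follows from the theorem of (Wilkie, 1996) and the nonsmooth KL theorem of (Bolte et al., 2007b). Thirdly, the convergence theorems for iPiano are invoked.

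We observe that iPiano is here *the projected heavy-ball method for an analytic function on a polytope*. One use of the implicit function theorem gives analyticity, which disposes of the first layer. Łojasiewicz's inequality, applied on each face of the polytope, replaces the second. A telescoping sum replaces the third.

These ideas have precedents. The implicit function theorem is applied to the dual transport problem in (Luise et al., 2018). Analyticity with respect to the cost is noted in (Carlier et al., 2023, Remark 2.2), after a proof in Banach spaces. The closest alternative to our argument that we know of would combine that remark with the inequality for nonsmooth subanalytic functions of (Bolte et al., 2007a), and then with (Ochs et al., 2014). We use none of these three results, and prove directly what is needed from each.

Restricting to faces is the polyhedral case of the projection formula of (Bolte et al., 2007b). Gradients along faces also serve in (Anagnostides et al., 2026, Theorem 5.1), for a continuous-time dynamic. Our energy is that of (Zavriev and Kostyuk, 1993; Ochs et al., 2014), with a weight strictly inside the admissible interval as in (Josz et al., 2023). Making the gradient inequality uniform by compactness follows (Bolte et al., 2014). The telescoping argument is Łojasiewicz's, in the discrete form of (Absil et al., 2005). What we contribute is the reduction and the resulting short, complete proof.

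Section 2 sets the notation for optimal transport. Section 3 states the theorem, and Section 4 comments on its proof and scope. Appendix A contains the whole proof. Appendix B adds two complements on which that proof does not depend.

## 2 A few notions of optimal transport theory

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, on vectors and matrices alike. Let $\Pi_{R,R'}$ be the set of nonnegative $R\times R'$ matrices whose rows sum to $1/R$ and whose columns sum to $1/R'$. For $\gamma>0$ and $C\in\mathbb R^{R\times R'}$, the regularized transport cost is

$$\mathcal W_\gamma(C):=\min_{P\in\Pi_{R,R'}}\Big\{\langle P,C\rangle+\gamma\sum_{i,j}P_{ij}\log P_{ij}\Big\},\tag{1}$$

with $0\log0:=0$. Given collections $\mathbf z=(z_i)$, $\mathbf z'=(z'_j)$ and a cost function $c$, let $C(\mathbf z,\mathbf z'):=(c(z_i,z'_j))_{i,j}$. The Sinkhorn cost is

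$$\mathcal S_\gamma(\mathbf z,\mathbf z'):=\mathcal W_\gamma(C(\mathbf z,\mathbf z'))-\tfrac12\mathcal W_\gamma(C(\mathbf z,\mathbf z))-\tfrac12\mathcal W_\gamma(C(\mathbf z',\mathbf z')).$$

## 3 Computing sparse predictions

### 3.1 The optimization problem

The data are $(x_1,y_1),\dots,(x_M,y_M)\in\mathcal X\times\{0,1\}$ and $x'_1,\dots,x'_N\in\mathcal X$. Set $\mathbf z:=((x_m,y_m))_{m\le M}$ and, for $\theta\in\mathbb R^N$, $\mathbf z'(\theta):=((x'_n,\theta_n))_{n\le N}$. The cost function is

$$c((x,y),(x',y')):=\operatorname{dis}(x,x')^2+(y-y')^2,$$

where $\operatorname{dis}$ is any real-valued dissimilarity. The goal is to minimize $f+g_\tau$, where $f(\theta):=\mathcal S_\gamma(\mathbf z,\mathbf z'(\theta))$, $\tau>0$, and

$$g_\tau(\theta):=\tau\|\theta\|_1+\mathbf I_{[0,1]^N}(\theta)\qquad\text{or}\qquad g_\tau(\theta):=\mathbf I_{\{\|\cdot\|_1\le\tau\}}(\theta)+\mathbf I_{[0,1]^N}(\theta).$$

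Here $\mathbf I_S$ vanishes on $S$ and is $+\infty$ elsewhere. In both cases $D:=\operatorname{dom}g_\tau$ is a nonempty compact polyhedron.

### 3.2 On the convergence of iPiano

Let $\operatorname{Prox}_{\alpha g_\tau}(t)$ be the minimizer of $\frac12\|\cdot-t\|^2+\alpha g_\tau$. The iterates and the proximal residual are

$$\theta^{k+1}:=\operatorname{Prox}_{\alpha g_\tau}\big(\theta^k-\alpha\nabla f(\theta^k)+\beta(\theta^k-\theta^{k-1})\big),\tag{2}$$

$$r(\theta):=\theta-\operatorname{Prox}_{\alpha g_\tau}(\theta-\alpha\nabla f(\theta)).$$

A point $\theta$ is critical if $0\in\partial(f+g_\tau)(\theta)$, where $\partial$ is the limiting subdifferential. The KL property is recalled in Section A.1.

**Theorem 1.** *Fix the data, $\gamma,\tau>0$, and either choice of $g_\tau$.*

*(a) The function $f$ is real analytic on $\mathbb R^N$. In particular, $\nabla f$ is Lipschitz continuous on $D$.*

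*(b) The function $f+g_\tau$ has the KL property at every point of its domain. So does $H_\delta(\theta,\theta'):=(f+g_\tau)(\theta')+\delta\|\theta-\theta'\|^2$, for every $\delta>0$.*

*(c) Let $L>0$ be any Lipschitz constant of $\nabla f$ on $D$, and assume that*

$$0\le\beta<1,\qquad 0<\alpha<2(1-\beta)/L.\tag{3}$$

*Then, for all $\theta^{-1},\theta^0\in\mathbb R^N$:*

- *$\sum_k\|\theta^{k+1}-\theta^k\|<\infty$, and $(\theta^k)$ converges to a critical point of $f+g_\tau$;*
- *$\min_{0\le k\le K}\|\theta^{k+1}-\theta^k\|^2=o(K^{-2})$;*
- *$\min_{0\le k\le K}\|r(\theta^k)\|^2=o(K^{-2})$.*

Parts (a) and (b) contain the hypotheses verified in (Nguyen et al., 2024), and part (c) contains the three conclusions drawn there. Condition (3) is left implicit in that study. It is the rule for constant parameters in the iPiano theorems on which the study relies (Ochs et al., 2014, Algorithm 2). Variable parameters are treated in Section B.2.

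## 4 Discussion

Three choices keep the proof short. Firstly, we work with the matrix $(a_i+b_j)$ rather than with the dual potentials $a$ and $b$. The dual Hessian is then positive definite at sight, and no scaling has to be normalized or bounded. Secondly, the penalty is linear on its domain, so all the nonsmoothness comes from finitely many linear constraints. Thirdly, the square root of the energy decrement controls both the steps and the residuals. All the conclusions of part (c) follow from the summability of this one sequence.

The one deep result that we quote is Łojasiewicz's inequality. It is the smooth, unconstrained prototype of the KL theorem quoted in the original proof, and it involves neither transport nor algorithms.

Like the original result, Theorem 1 concerns the exact recursion (2). It does not cover the mini-batch variant used in the experiments of (Nguyen et al., 2024).

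## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16(2):531–547, 2005.

I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004, 2026.

J. Bolte, A. Daniilidis, and A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.*, 17(4):1205–1223, 2007a.

J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 18(2):556–572, 2007b.

J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 146:459–494, 2014.

G. Carlier, P. Pegon, and L. Tamanini. Convergence rate of general entropic optimal transport costs. *Calc. Var. Partial Differential Equations*, 62, 2023. arXiv:2206.03347.

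C. Josz, L. Lai, and X. Li. Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients. arXiv:2307.03331, 2023.

S. G. Krantz and H. R. Parks. *A primer of real analytic functions*. Birkhäuser, second edition, 2002.

S. Łojasiewicz. *Ensembles semi-analytiques*. Lecture notes, IHÉS, 1965.

G. Luise, A. Rudi, M. Pontil, and C. Ciliberto. Differential properties of Sinkhorn approximation for learning with Wasserstein distance. arXiv:1805.11897, 2018.

T. T. Y. Nguyen, G. Ecoto, and A. Chambaz. Making sparse predictions, and forecasting the requests of the government declaration of natural disaster for a drought event in France. Preprint, June 26, 2024.

P. Ochs, Y. Chen, T. Brox, and T. Pock. iPiano: inertial proximal algorithm for nonconvex optimization. *SIAM J. Imaging Sci.*, 7(2):1388–1419, 2014. arXiv:1404.4805.

R. T. Rockafellar and R. J.-B. Wets. *Variational analysis*. Springer, 1998.

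S. K. Zavriev and F. V. Kostyuk. Heavy-ball method in nonconvex optimization problems. *Comput. Math. Model.*, 4:336–341, 1993.

## A Appendix: proving Theorem 1

### A.1 Preliminaries

**On analytic functions.** Compositions of real analytic maps are real analytic. We also use two classical theorems.

- *Implicit function theorem* (Krantz and Parks, 2002, Chapter 2). Let $G$ be analytic, with $G(u_0,v_0)=0$ and with an invertible derivative in $v$ at $(u_0,v_0)$. Then $G(u,v(u))=0$ for some analytic map $v$ defined near $u_0$ with $v(u_0)=v_0$.
- *Gradient inequality* (Łojasiewicz, 1965, page 92). Let $h$ be analytic near a point $\bar x$ of a Euclidean space. Then there is $\rho\in(0,1)$ such that, on a neighborhood of $\bar x$,

$$|h(x)-h(\bar x)|^\rho\le\|\nabla h(x)\|.\tag{4}$$

Inequality (4) is often stated with a multiplicative constant. Increasing $\rho$ and shrinking the neighborhood removes it.

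**On normal cones.** For a closed convex set $S$ and $x\in S$, let

$$\mathcal N_S(x):=\{w:\langle w,x'-x\rangle\le0\text{ for all }x'\in S\}.$$

The projection $\operatorname{proj}_S$ is 1-Lipschitz, and $\operatorname{proj}_S(t)=x$ if and only if $t-x\in\mathcal N_S(x)$. If $F$ is $C^1$, then (Rockafellar and Wets, 1998, 8.8(c) and 8.12)

$$\partial(F+\mathbf I_S)(x)=\nabla F(x)+\mathcal N_S(x).\tag{5}$$

**On the KL property.** A proper lower semicontinuous function $\psi$ has this property at $\bar x$ if, for some $\eta>0$ and some $\varphi$,

$$\varphi'(\psi(x)-\psi(\bar x))\operatorname{dist}(0,\partial\psi(x))\ge1$$

for all $x$ near $\bar x$ with $0<\psi(x)-\psi(\bar x)<\eta$. The function $\varphi$ must be continuous and concave on $[0,\eta)$, vanish at $0$, and be $C^1$ with $\varphi'>0$ on $(0,\eta)$.

### A.2 The function $f$ is analytic

**Lemma 1.** *The minimizer $P(C)$ in (1) is unique and has positive entries. Both $P(C)$ and $\mathcal W_\gamma(C)$ are analytic in $C\in\mathbb R^{R\times R'}$.*

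*Proof.* Let $U$ be the linear space of matrices of the form $(a_i+b_j)_{i,j}$. Then $U^\perp$ consists of the matrices with zero row and column sums. For $A\in U$, set

$$\Phi_C(A):=\sum_{i,j}\Big(e^{A_{ij}-C_{ij}/\gamma}-\frac{A_{ij}}{RR'}\Big).$$

As a function of $A_{ij}$, each summand has a positive second derivative and tends to $+\infty$ at $\pm\infty$. So $\Phi_C$ is coercive on $U$ with a positive definite Hessian, and it has exactly one critical point $A(C)\in U$. By this uniqueness and the implicit function theorem, $A(C)$ is analytic in $C$.

Define $P(C):=\exp(A(C)-C/\gamma)$, entrywise. Criticality says that $(P(C)_{ij}-1/(RR'))_{i,j}\in U^\perp$, so $P(C)\in\Pi_{R,R'}$. The criterion in (1) is strictly convex, and its gradient at $P(C)$ has entries

$$C_{ij}+\gamma(\log P(C)_{ij}+1)=\gamma(A(C)_{ij}+1).$$

This gradient lies in $U$, so it is orthogonal to $P'-P(C)$ for every $P'\in\Pi_{R,R'}$. Hence $P(C)$ is the unique minimizer. Substituting it into (1) shows that $\mathcal W_\gamma$ is analytic. □

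The cost matrices that define $f$ are polynomial in $\theta$, so $f$ is analytic. Its Hessian is therefore bounded on the compact convex set $D$. This proves Theorem 1(a).

### A.3 The gradient inequality survives linear constraints

**Lemma 2.** *Let $F:\mathbb R^p\to\mathbb R$ be analytic, $S\subset\mathbb R^p$ a polyhedron, $B\subset\mathbb R^p$ a compact set and $\ell\in\mathbb R$. There exist $\rho\in[\frac12,1)$ and $\eta>0$ such that*

$$|F(x)-\ell|^\rho\le\|\nabla F(x)+w\|$$

*whenever $x\in S\cap B$, $|F(x)-\ell|<\eta$ and $w\in\mathcal N_S(x)$.*

*Proof.* Write $S=\{x:\langle a_i,x\rangle\le b_i\text{ for }i\in I\}$ with $I$ finite. For $J\subset I$, let $F_J$ be the restriction of $F$ to the affine space $X_J:=\{x:\langle a_i,x\rangle=b_i\text{ for }i\in J\}$.

By (4), the compact set $X_J\cap B\cap\{F=\ell\}$ is covered by finitely many open subsets of $X_J$, on each of which $|F-\ell|^{\rho'}\le\|\nabla F_J\|$ for some $\rho'<1$. The rest of $X_J\cap B$ is compact, so $|F-\ell|$ has a positive lower bound on it. There are finitely many $J$. Choose $\eta\in(0,1]$ below all these lower bounds and $\rho\in[\frac12,1)$ above all these exponents. Then, for every $J$,

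$$|F-\ell|^\rho\le\|\nabla F_J\|\quad\text{on }X_J\cap B\cap\{|F-\ell|<\eta\}.$$

Given $x$ and $w$ as in the statement, let $J$ be the set of constraints active at $x$. If $u$ is parallel to $X_J$, then $x\pm tu\in S$ for small $t$, so $\langle w,u\rangle=0$. Thus $\nabla F_J(x)$ is the orthogonal projection of $\nabla F(x)+w$ onto the direction space of $X_J$. In particular, $\|\nabla F_J(x)\|\le\|\nabla F(x)+w\|$. □

Set $\lambda:=\tau$ for the first penalty and $\lambda:=0$ for the second. Since $\|\theta\|_1=\sum_n\theta_n$ on $D$,

$$f+g_\tau=F+\mathbf I_D,\qquad\text{where from now on}\quad F(\theta):=f(\theta)+\lambda\sum_n\theta_n.\tag{6}$$

Likewise, $H_\delta$ is an analytic function plus the indicator of the polyhedron $\mathbb R^N\times D$. At any point of the domain of either function, apply Lemma 2 with $B$ a closed ball around that point and $\ell$ the value there. By (5), the KL property holds with $\varphi(t)=t^{1-\rho}/(1-\rho)$. This proves Theorem 1(b).

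### A.4 The iterates have finite length

Let $\Delta^k:=\theta^k-\theta^{k-1}$ and $d_k:=\|\Delta^k\|$. Completing the square gives $\operatorname{Prox}_{\alpha g_\tau}(t)=\operatorname{proj}_D(t-\alpha\lambda\mathbf 1_N)$. Hence

$$\theta^{k+1}=\operatorname{proj}_D\big(\theta^k-\alpha\nabla F(\theta^k)+\beta\Delta^k\big),\qquad r(\theta)=\theta-\operatorname{proj}_D(\theta-\alpha\nabla F(\theta)).$$

Take $k\ge1$ from now on. Then $\theta^k\in D$ and

$$w^{k+1}:=\frac{\beta\Delta^k-\Delta^{k+1}}{\alpha}-\nabla F(\theta^k)\in\mathcal N_D(\theta^{k+1}).\tag{7}$$

We prove three claims.

- **There are $\delta,\varepsilon>0$ such that the energy $E_k:=F(\theta^k)+\delta d_k^2$ satisfies**

  $$E_k-E_{k+1}\ge\varepsilon(d_k^2+d_{k+1}^2).\tag{8}$$

  *Proof:* Since $\theta^k\in D$, (7) gives $\langle w^{k+1},\Delta^{k+1}\rangle\ge0$. As $\nabla F$ is $L$-Lipschitz on the convex set $D$,

  $$\begin{aligned}F(\theta^{k+1})-F(\theta^k)&\le\langle\nabla F(\theta^k),\Delta^{k+1}\rangle+\tfrac L2d_{k+1}^2\\&\le\tfrac\beta\alpha\langle\Delta^k,\Delta^{k+1}\rangle-\big(\tfrac1\alpha-\tfrac L2\big)d_{k+1}^2\\&\le a\,d_k^2-b\,d_{k+1}^2,\end{aligned}\tag{9}$$

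  where $a:=\frac\beta{2\alpha}$ and $b:=\frac1\alpha-\frac L2-a$. Condition (3) gives $b>a\ge0$. Take $\delta:=(b+a)/2$ and $\varepsilon:=(b-a)/2$.

Since $F$ is bounded below on $D$, $E_k$ decreases to a finite limit $\ell$. Set

$$e_k:=E_k-\ell\ge0,\qquad s_k:=\sqrt{e_k-e_{k+1}},\qquad v^{k+1}:=\nabla F(\theta^{k+1})+w^{k+1},$$

and note that $s_k\to0$.

- **The quantities $d_{k+1}$, $\|v^{k+1}\|$ and $\|r(\theta^{k+1})\|$ are $O(s_k)$.**

  *Proof:* By (8), $d_k$ and $d_{k+1}$ are at most $s_k/\sqrt\varepsilon$. By (7),

  $$\|v^{k+1}\|\le\big(L+\tfrac1\alpha\big)d_{k+1}+\tfrac\beta\alpha d_k.\tag{10}$$

  Finally, $\theta^{k+1}=\operatorname{proj}_D(\theta^{k+1}+\alpha w^{k+1})$ and the projection is 1-Lipschitz, so $\|r(\theta^{k+1})\|\le\alpha\|v^{k+1}\|$.

- **The sequence $(s_k)$ is summable.**

  *Proof:* We have $F(\theta^{k+1})=E_{k+1}-\delta d_{k+1}^2\to\ell$. Lemma 2 with $S=B=D$ thus gives $|F(\theta^{k+1})-\ell|\le\|v^{k+1}\|^{1/\rho}$ for large $k$. Since $1/\rho\le2$ and $s_k\to0$,

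  $$e_k=\big(F(\theta^{k+1})-\ell\big)+\delta d_{k+1}^2+s_k^2=O(s_k^{1/\rho}).$$

  So $e_k^\rho\le\kappa s_k$ for a constant $\kappa$ and all large $k$. For such $k$, either $s_k=0$, or $e_k>0$ and

  $$s_k=\frac{e_k-e_{k+1}}{s_k}\le\kappa\,\frac{e_k-e_{k+1}}{e_k^\rho}\le\kappa\int_{e_{k+1}}^{e_k}t^{-\rho}\,dt.$$

  These integrals add up to at most $\int_0^{e_1}t^{-\rho}dt$, which is finite because $\rho<1$.

The last two claims show that $\sum_kd_k$ and $\sum_k\|r(\theta^k)\|$ are finite. Hence $\theta^k$ converges to some $\theta^\star\in D$, and $r(\theta^\star)=0$ by continuity. This means that $-\nabla F(\theta^\star)\in\mathcal N_D(\theta^\star)$, so $\theta^\star$ is critical by (5) and (6).

Lastly, every nonnegative summable sequence $(u_k)$ satisfies

$$\min_{0\le k\le K}u_k\le\frac2K\sum_{k\ge K/2}u_k=o(K^{-1}).$$

Apply this to $u_k=d_{k+1}$ and to $u_k=\|r(\theta^k)\|$, and square. This proves Theorem 1(c). □

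## B Appendix: two complements on the step sizes

### B.1 The constant $L$ can be made explicit

**Proposition 1.** *On $[0,1]^N$, $\nabla f$ is Lipschitz continuous with constant $L=6\max(1,2/\gamma)/N$.*

*Proof.* Fix $\theta\in[0,1]^N$ and a unit vector $u$. Dots denote derivatives at $t=0$ along $\theta+tu$. Let $C$ be either of the two cost matrices that depend on $\theta$, and let $A$, $P$ and $U$ be as in the proof of Lemma 1.

We have $\dot P\in U^\perp$, and the gradient of the criterion in (1) lies in $U$. This holds all along the line, so $\dot{\mathcal W}_\gamma=\langle P,\dot C\rangle$ and

$$\ddot{\mathcal W}_\gamma=\langle P,\ddot C\rangle-X,\qquad X:=-\langle\dot P,\dot C\rangle.$$

Differentiate $\log P=A-C/\gamma$ and take the inner product with $\dot P$. Since $\dot A\in U$, this gives $X=\gamma\sum\dot P_{ij}^2/P_{ij}$. The Cauchy-Schwarz inequality yields $X^2\le(X/\gamma)\sum P_{ij}\dot C_{ij}^2$, hence

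$$0\le X\le\gamma^{-1}\sum P_{ij}\dot C_{ij}^2.$$

Each entry of $C$ is a constant plus $(p_{ij}+tq_{ij})^2$ with $|p_{ij}|\le1$. Thus $\ddot C_{ij}=2q_{ij}^2$ and $\dot C_{ij}^2\le4q_{ij}^2$, so

$$|\ddot{\mathcal W}_\gamma|\le\max(2,4/\gamma)\sum P_{ij}q_{ij}^2.$$

For $C(\mathbf z,\mathbf z'(\theta))$, we have $q_{ij}=u_j$ and the sum is $1/N$. For $C(\mathbf z'(\theta),\mathbf z'(\theta))$, we have $q_{ij}=u_i-u_j$ and the sum is at most $4/N$. Therefore $|\ddot f|\le3\max(2,4/\gamma)/N$. □

In the simulation study of (Nguyen et al., 2024), $N=1000$ and $\gamma=10^{-3}$, which gives $L=12$. The values $\alpha=10^{-3}$ and $\beta=10^{-4}$ used there satisfy (3).

### B.2 The parameters may vary

The general rule of (Ochs et al., 2014, Algorithm 5) uses parameters $(\alpha_k,\beta_k)$ in (2), together with numbers $L_k>0$ for which the first inequality in (9) holds. Define $a_k,b_k$ from $(\alpha_k,\beta_k,L_k)$ as in (9). The rule requires that $(b_k)$ be nonincreasing and that, for some $c_1,c_2>0$,

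$$\alpha_k\ge c_1,\qquad\beta_k\ge0,\qquad b_k-a_k\ge c_2.$$

The conclusions of Theorem 1(c) hold under this rule too, with any fixed $\alpha>0$ in the definition of $r$. Indeed, set $\varepsilon:=c_2/2$ and $\delta_k:=b_k-\varepsilon\in[\varepsilon,b_0]$. Then (9) gives (8) for $E_k:=F(\theta^k)+\delta_kd_k^2$. The rule forces $\beta_k<1$, so the coefficients in (10) are at most $L+1/c_1$. The rest of Section A.4 applies with $\delta_{k+1}$ in place of $\delta$.
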